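# A quadratic quantum speedup for all Lipschitz stochastic differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel Monte Carlo estimates the expected payoff of a stochastic differential equation (SDE) to accuracy $\epsilon$ at cost $\widetilde O(\epsilon^{-2})$, under Lipschitz conditions alone. Under the same conditions its quantum-accelerated version guarantees no gain, and the known quadratic speedups require smoothness or special structure. We give a quantum algorithm that handles every Lipschitz SDE in $d$ dimensions with $\widetilde O(\sqrt d/\epsilon)$ queries. Its gate count is also nearly linear in $1/\epsilon$, and it uses no quantum random-access memory. A matching lower bound shows that the quantum query complexity of the problem is $\widetilde\Theta(\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\})$. The main ingredient is a quantum time-stepping scheme of strong order one that reads only point values of the Brownian path. Classical schemes of this kind are limited to order one half.

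## 1 Introduction

A quantum computer estimates the mean of a random variable to accuracy $\epsilon$ with $O(1/\epsilon)$ runs of its sampler, where classical sampling needs order $1/\epsilon^2$ (Montanaro, 2015; Kothari and O'Donnell, 2023). This gives a quadratic saving in total cost when accurate samples are cheap. In many applications they are not, because a sample is the solution of an SDE and must be computed by time stepping. Classical multilevel Monte Carlo (MLMC) absorbs this extra work up to logarithmic factors (Giles, 2008). Its quantum-accelerated version, QA-MLMC, in general does not (An et al., 2021).

Blanchet et al. (2025) proved that QA-MLMC cannot be improved if its levels are treated as black boxes. They also showed, for nested expectations, how to avoid this obstruction by making the levels themselves quantum algorithms. They asked which other applications of MLMC admit a full quadratic speedup. This paper answers the question for SDEs, the central application of MLMC.

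### 1.1 Expectations of diffusions

Let $W$ be a Brownian motion in $\mathbb R^m$, and let $X_t\in\mathbb R^d$ solve
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad 0\le t\le1. \tag{1}$$
The task is to estimate $\mu=\mathbb E[f(X_1)]$, where $b$, $\sigma$ and $f$ are Lipschitz in the state. This level of generality is needed in ordinary examples:

- Local volatility surfaces obtained by linear interpolation are not differentiable.
- In stochastic volatility models the diffusion vector fields usually do not commute.
- Asian options add a coordinate without noise, so the diffusion is degenerate.

The Euler scheme with $N$ steps has root-mean-square error $O(N^{-1/2})$, that is, strong order $1/2$. With it, classical MLMC and QA-MLMC both cost $\widetilde O(\epsilon^{-2})$. QA-MLMC reaches $\widetilde O(\epsilon^{-1})$ given a scheme of strong order one. However, Clark and Cameron (1980) showed that a classical method reading $N$ equally spaced values of $W$ cannot exceed order $1/2$, even for a linear equation. Dickinson (2007) extended this to arbitrary linear functionals of $W$.

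The known ways around this barrier need further assumptions. The Milstein scheme needs smooth coefficients and samples of Lévy areas. Herman et al. (2026) give a quantum Lévy-area sampler for certain correlation structures, as well as speedups for particular financial models. Antithetic MLMC needs smooth coefficients and a smooth payoff to reach the required variance decay (Giles and Szpruch, 2014). Unbiased parametrix estimators need uniform ellipticity (Andersson and Kohatsu-Higa, 2017). A separate line of work seeks quantum gains in the dimension for linear or quadratic equations (Miyamoto, 2026; Bravyi et al., 2026).

### 1.2 Our contribution

We obtain the quadratic speedup with none of these assumptions (Theorem 3.1), and we show that the resulting dependence on both $\epsilon$ and $d$ is optimal up to logarithms (Theorem 3.5).

**Table 1.** Cost of estimating $\mu$ to accuracy $\epsilon$.

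| Method | Additional assumptions | Cost |
|---|---|---|
| Euler with plain Monte Carlo | none | $O(\epsilon^{-4})$ |
| Euler with classical MLMC | none | $\widetilde O(\epsilon^{-2})$ |
| Euler with QA-MLMC | none | $\widetilde O(\epsilon^{-2})$ |
| Euler with QA-MLMC | bias of order one | $\widetilde O(\epsilon^{-3/2})$ |
| Milstein with QA-MLMC, fixed $d$ | smooth coefficients, Lévy-area sampler | $\widetilde O(\epsilon^{-1})$ |
| **Q-SDE (this paper)** | **none** | $\widetilde O(\sqrt d\,\epsilon^{-1})$ |

The algorithm is *quantum-inside-quantum* in the sense of Blanchet et al. (2025), an approach that Sun et al. (2026) extended to repeated nesting. The new part is the inner algorithm, a scheme of strong order one (Theorem 3.2). It writes the correction to each Euler step as the mean of a small random vector. It then adds these means in the phase of a quantum register, without ever estimating one of them accurately.

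Several tools come from earlier work. The dyadic expansion of a Riemann sum goes back to Young (1936) and underlies the stochastic sewing lemma (Lê, 2020). Accumulating phases before measuring is standard in quantum metrology (Giovannetti et al., 2006). Our encoding and readout of vector means follow Jordan (2005), Gilyén, Arunachalam and Wiebe (2019), van Apeldoorn (2021) and Cornelissen et al. (2022). Building running sums from dyadic ranges is the binary-tree counter of Dwork et al. (2010) and Chan et al. (2011). Kacewicz (2006) used quantum mean estimation to solve ordinary differential equations.

Section 2 reviews MLMC, and Section 3 presents the algorithm and the main theorems. Section 4 gives applications and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Multilevel Monte Carlo

### 2.1 Classical MLMC

MLMC writes the target as a telescoping sum of means $\mathbb E[\Delta_l]$, where $\Delta_l$ is the difference of two coupled approximations at consecutive levels. Suppose that level $l$ has bias $O(2^{-\alpha l})$, and that $\Delta_l$ has variance $O(2^{-\beta l})$ and cost $O(2^{\gamma l})$. The Euler scheme with $2^l$ steps gives $(\alpha,\beta,\gamma)=(1/2,1,1)$ and a total cost of $O(\epsilon^{-2}\log^2(1/\epsilon))$ (Giles, 2008). Under the assumptions of Section 3, this number of queries does not depend on $d$ or $m$.

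### 2.2 Quantum-accelerated MLMC

An et al. (2021) estimate each $\mathbb E[\Delta_l]$ by a quantum algorithm. Their cost is $\widetilde O(\epsilon^{-1})$ when $\beta\ge2\gamma$ and $\widetilde O(\epsilon^{-1-(\gamma-\beta/2)/\alpha})$ otherwise. We use the following mean estimator.

**Theorem 2.1** (Kothari and O'Donnell, 2023, with the median trick). *Suppose that measuring the output of a unitary circuit gives a real random variable with standard deviation $s$. For any integer $n\ge1$ and $\delta\le1/2$, its mean can be estimated within $s/n$, with probability at least $1-\delta$, from $O(n\log(1/\delta))$ controlled uses of the circuit and its inverse. Up to polylogarithmic factors, the gate count is this number times the size of the circuit.*

We need a form of the case $\beta=2\gamma$ that tolerates rare failures of the level algorithms. Write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

**Proposition 2.2.** *Let $B,L\ge1$ and $\epsilon\in(0,1)$, and put $\eta_0=4^{-L}\epsilon^2/(16B^4)$. Let $\Delta_1,\dots,\Delta_L$ satisfy $\|\Delta_l\|_2\le B2^{-l}$. Suppose that for each $l$ a circuit $\mathcal A_l$ of cost at most $Q2^l$ has output within total variation distance $\eta_0$ of $\Delta_l$. Then $\sum_l\mathbb E[\Delta_l]$ can be estimated within $3\epsilon/4$, with probability at least $1-\delta$, at cost*
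$$O\big(Q\,(BL^2/\epsilon+2^L)\log(2L/\delta)\big).$$

## 3 Main Algorithm

Write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Put $a=(b,\sigma)\in\mathbb R^{d\times(1+m)}$ and $Z_t=(t,W_t)$, so that (1) reads $dX_t=a(t,X_t)\,dZ_t$. We make four assumptions, with a known constant $K\ge1$.

1. $|a(t,x)-a(t,y)|\le K|x-y|$.
2. $|a(t,x)|\le K(1+|x|)$ and $|a(t,x)-a(s,x)|\le K(1+|x|)\,|t-s|^{1/2}$.
3. The payoff $f$ is $1$-Lipschitz. The initial state $X_0$ is independent of $W$, and $\|X_0\|_2\le1$.
4. The functions $a$ and $f$, and a sampler for $X_0$, can be called in superposition. Each call is one *query*.

Assumptions 1 and 2 are the usual hypotheses for strong convergence of the Euler scheme. Assumption 4 is the access model of Blanchet et al. (2025), and it holds whenever classical code for these objects is available.

Throughout, $C$ denotes a constant that depends only on $K$ and may change between occurrences. The notation $\widetilde O$ hides such constants and polylogarithmic factors.

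**Theorem 3.1.** *Under Assumptions 1–4, for all $\epsilon,\delta\in(0,1/2)$, the algorithm Q-SDE estimates $\mathbb E[f(X_1)]$ within $\epsilon$ with probability at least $1-\delta$. It makes*
$$\widetilde O\big(\sqrt d\,\log(1/\delta)/\epsilon\big)$$
*queries and uses $\widetilde O(\mathrm{poly}(d,m)\log(1/\delta)/\epsilon)$ further one- and two-qubit gates.*

The gate count includes the generation of the Brownian path.

### 3.1 Roadmap

**Where the speedup is lost.** To reach accuracy $h=1/N$, the Euler scheme needs $N^2$ steps. We can afford only about $N$. So we take $N$ long steps of length $h$, and add to each a correction that accounts for the $N$ short steps inside it.

Each correction has size about $h$. Suppose that we estimated them separately, with independent unbiased errors. Each error would then have to be at most $h/\sqrt N$. Even with quantum mean estimation, this costs about $N^{3/2}$ queries in total.

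**How to recover it.** The construction has three steps.

1. A dyadic expansion writes each correction as the mean of a random vector of size $\widetilde O(h)$ that takes $O(\log N)$ queries to evaluate.
2. A mean of size $\widetilde O(h)$ can be added to a phase at resolution $h$ with polylogarithmically many queries. The addition is almost exact, although one such phase reveals little about the mean. After many additions, we pay for a readout error only once.
3. Each step needs the current position, and reading a phase destroys it. We therefore keep separate registers for every dyadic range of steps, and read each register only when its range ends.

Every output of this procedure depends only on the past of $W$. The scheme is thus adapted, and Itô calculus applies to it.

**Theorem 3.2** (Strong order one). *Let $N=2^l$ with $l\ge1$, and let $\eta\in(0,1/2)$. Given $X_0$ and quantum query access to the values of $W$, the algorithm Q-Path evaluates $a$ and $W$ a total of $\widetilde O(\sqrt d\,N)$ times. Outside an event of probability $\eta$, its outputs coincide with random vectors $Y_0,\dots,Y_N$ that satisfy*
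$$\Big\|\max_i|Y_i-X_{i/N}|\Big\|_2\le C/N.$$

### 3.2 Our algorithm

**Running sums.** For a function $\zeta$ on $\{1,\dots,N\}$, write $\bar\zeta$ for its average.

**Lemma 3.3.** *Let $N=2^l$, $\tau\in(0,1]$ and $\eta\in(0,1/2)$. There is a quantum procedure Q-Sum with the following properties. In round $i=0,\dots,N-1$ it receives a number $r_i>0$ and a circuit for a function $\zeta_i:\{1,\dots,N\}\to\mathbb R^d$ with $|\zeta_i|\le r_i$. Both may depend on its earlier outputs. It calls this circuit $\widetilde O(\sqrt d/\tau)$ times, in this round only, and outputs $S_{i+1}$. With probability at least $1-\eta$,*
$$\Big|S_i-\sum_{j<i}\bar\zeta_j\Big|\le\tau\max_{j<i}r_j\qquad\text{for all }1\le i\le N. \tag{2}$$

For comparison, sample averages would need order $N$ calls per round to achieve (2) with constant $\tau$.

We describe the case $r_i=1$ here. Put $\kappa=\tau/((l+1)\sqrt d)$, let $P$ be the least power of two with $P\ge8N/\kappa$, and let
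$$\mathcal U=\Big\{\tfrac1P\big(j-\tfrac{P-1}2\big):0\le j<P\Big\}^d.$$
A *pointer at* $x\in\mathbb R^d$ is a register in the state
$$|\psi_x\rangle=P^{-d/2}\sum_{u\in\mathcal U}e^{2\pi\mathrm i\langle u,x\rangle/\kappa}|u\rangle.$$
The *shift* $T_i:|u\rangle\mapsto e^{2\pi\mathrm i\langle u,\bar\zeta_i\rangle/\kappa}|u\rangle$ moves a pointer from $x$ to $x+\bar\zeta_i$. To *read* a pointer, apply the inverse Fourier transform to each coordinate, measure an integer in $[-P/2,P/2)$, and multiply it by $\kappa$. A *range* is a set of rounds of the form $\{j2^k,\dots,(j+1)2^k-1\}$ with $0\le k\le l$.

> **Algorithm 1: Q-Sum, round $i$.** Fix an odd $n=O(\log(Nd/\eta))$ with $2Nd\,e^{-0.18n}\le\eta/2$.
> 1. For each range that starts at $i$, prepare $n$ pointers at $0$.
> 2. Apply $T_i$ to all pointers of the $l+1$ ranges that contain $i$.
> 3. For each range that ends at $i$, read its pointers and store their coordinatewise median.
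> 4. Partition $\{0,\dots,i\}$ into ranges using the binary expansion of $i+1$. Output the sum $S_{i+1}$ of their stored values.

**Corrections.** Put $h=1/N$, $t_i=ih$ and $J_i=[t_i,t_{i+1})$. Divide $J_i$ into $N$ *cells* of length $h^2$, and let $\underline t$ be $t$ rounded down to a multiple of $h^2$. Given the current position $Y_i$, define for $t\in J_i$
$$\widehat X_t=Y_i+a(t_i,Y_i)(Z_t-Z_{t_i}),\qquad G_t=a(t,\widehat X_t),$$
and set $\widehat X_1=Y_N$.

Let $\mathcal D_i$ be the set of dyadic subintervals of $J_i$ whose length is one of the $l$ numbers $h,h/2,\dots,2h^2$. For $J=[s,t)\in\mathcal D_i$ with midpoint $r$, and for a cell $c$, put
$$D(J)=(G_r-G_s)(Z_t-Z_r),\qquad \xi_i(c)=\sum_{J\in\mathcal D_i:\ J\supset c}\frac h{|J|}\,D(J).$$
One value of $\xi_i$ takes $O(l)$ evaluations of $a$ and $W$. Finally, let $\zeta_i(c)$ be the projection of $\xi_i(c)$ onto the centered ball of radius
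$$r_i=\lambda hw_i,\qquad\text{where } w_i=1+|Y_i|\text{ and }\lambda=160K^2l^3.$$

**Lemma 3.4** (Informal). *The average $\bar\xi_i$ is the correction to the Euler step:*
$$\int_{J_i}G_{\underline t}\,dZ_t=a(t_i,Y_i)(Z_{t_{i+1}}-Z_{t_i})+\bar\xi_i. \tag{3}$$
*Replacing $\xi_i$ by $\zeta_i$ changes it by at most $Ch^2w_i$ in root mean square.*

> **Algorithm 2: Q-Path at level $l$, with failure parameter $\eta$.**
> 1. Set $Y_0=X_0$. Start Q-Sum with $\tau=1/\lambda$.
> 2. For $i=0,\dots,N-1$, give $(r_i,\zeta_i)$ to Q-Sum, receive $S_{i+1}$, and set
> $$Y_{i+1}=X_0+\sum_{j\le i}a(t_j,Y_j)(Z_{t_{j+1}}-Z_{t_j})+S_{i+1}.$$
> 3. Output $Y_0,\dots,Y_N$. Denote the last of these by $Y^{(l)}$.

> **Algorithm 3: Q-SDE.** Here $B\ge1$ is a sufficiently large constant depending on $K$.
> 1. Set $L=\lceil\log_2(4B/\epsilon)\rceil$, and take $\eta_0$ from Proposition 2.2.
> 2. For $1\le l\le L$, define $\mathcal A_l$ as follows. Sample $X_0$ and $W$. Run Q-Path on them at levels $l$ and $l-1$ with $\eta=\eta_0/8$. Return $f(Y^{(l)})-f(Y^{(l-1)})$, where $Y^{(0)}=0$.
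> 3. Apply Proposition 2.2 to these circuits, and add $f(0)$ to the result.

**Proof sketch.** By Lemmas 3.3 and 3.4, the adapted process $\widehat X$ satisfies the integral form of (1) up to a defect of size $O(h)$. Gronwall's inequality then gives Theorem 3.2. Hence the circuits $\mathcal A_l$ have parameters $(\alpha,\beta,\gamma)=(1,2,1)$ up to logarithms, and Proposition 2.2 gives the query bound.

For the gate bound we must avoid generating all $N^2$ Brownian increments. The increments inside one long step are queried only $\widetilde O(\sqrt d)$ times, so a hash function with limited independence can supply them. The details are in Appendices A and B.

**Optimality of our algorithm.** The case $a=0$ contains ordinary mean estimation. So $\Omega(1/\epsilon)$ quantum queries (Nayak and Wu, 1999) and $\Omega(1/\epsilon^2)$ classical queries are necessary in every dimension. The factor $\sqrt d$ is necessary as well.

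**Theorem 3.5.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$ and $d\ge2\log_2(1/\epsilon)$. Any quantum algorithm that estimates $\mu$ within $\epsilon$ with probability at least $2/3$, on all instances with $K=m=1$, makes at least $c\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\}$ queries.*

For smaller $d$, the bound $\Omega(1/\epsilon)$ is already within a logarithmic factor of $\sqrt d/\epsilon$. Together with Theorem 3.1 and classical MLMC, this determines the quantum query complexity in every dimension:
$$\widetilde\Theta\big(\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\}\big).$$

## 4 Applications

**Basket and Asian options.** Theorem 3.1 applies to any local or stochastic volatility model that satisfies Assumptions 1 and 2, whatever its correlation structure. Suppose that the payoff also depends on $\int_0^1\varphi(X_t)\,dt$ for a Lipschitz function $\varphi$. We add this integral to the state as one more coordinate, and the cost remains $\widetilde O(\sqrt d/\epsilon)$.

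**Path-dependent payoffs.** Let $F$ be a functional of the path that is $1$-Lipschitz in the supremum norm, such as a lookback payoff. Count an evaluation of $F$ on a step function as one query. Appendix A.3 shows that
$$\Big\|\sup_t|\widehat X_{\underline t}-X_t|\Big\|_2\le Cl^22^{-l}. \tag{4}$$
The step function $t\mapsto\widehat X_{\underline t}$ requires no further coefficient queries. Proposition 2.2, with $B=CL^2$ and $2^L=\widetilde O(1/\epsilon)$, therefore estimates $\mathbb E[F(X)]$ with $\widetilde O(\sqrt d/\epsilon)$ queries. Here we claim only the query bound, since the step function has $4^l$ values.

**Nested expectations of diffusions.** Let (1) run on $[0,2]$, let $g$ and $\phi$ be $1$-Lipschitz, and consider
$$\mathbb E\big[g(X_1,v(X_1))\big],\qquad v(x)=\mathbb E[\phi(X_2)\mid X_1=x].$$
This includes the call on a call treated by Blanchet et al. (2025), who assume exact samplers of unit cost. That assumption can now be removed.

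For $w\ge1$, the functions $a(t,wx)/w$ and $\phi(wx)/w$ obey the same bounds as $a$ and $\phi$. Taking $w=1+|y|$, Theorem 3.1 gives an estimate $\widehat v_l(y)$ with error at most $2^{-l}(1+|y|)$ at cost $\widetilde O(\sqrt d\,2^l)$. The function $v$ is $C$-Lipschitz, by the standard stability estimate for (1). Apart from rare failures, $g(Y^{(l)},\widehat v_l(Y^{(l)}))$ is therefore within $C2^{-l}$ of $g(X_1,v(X_1))$ in $L^2$. We use these variables as levels, with the constant $g(0,\phi(0))$ at level zero. Proposition 2.2 gives a total cost of $\widetilde O(\sqrt d/\epsilon)$, including all time stepping.

## 5 Limitations and Future directions

The algorithm requires fault tolerance. We have not optimized its logarithmic factors, and its constant grows exponentially in a power of $K$. Since the outer estimator runs whole paths coherently, the number of qubits is also nearly linear in $1/\epsilon$.

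The assumptions exclude square-root diffusions, jumps and discontinuous payoffs. The lower bound uses a time-dependent coefficient and a random initial state, so narrower classes of equations may be easier.

Lemma 3.3 does not refer to Brownian motion. It may be useful for other recursions that accumulate many small means under feedback, such as stochastic approximation and mean-field equations.

## Appendix A: Proofs for the Main Algorithm

Arithmetic is exact in this appendix. Appendix B treats rounding.

### A.1 Analysis of Q-Sum

We use two known results.

- **Phase estimation** (Brassard et al., 2002, Theorem 11). Apply the inverse Fourier transform to $P^{-1/2}\sum_{j=0}^{P-1}e^{2\pi\mathrm ijy/P}|j\rangle$ and measure. With probability at least $8/\pi^2>0.8$, the outcome is within $1$ of $y$ modulo $P$.
- **Hamiltonian simulation** (Low and Chuang, 2019; Gilyén, Su, Low and Wiebe, 2019). Let $U$ be a unitary such that $H=(\langle0|\otimes I)U(|0\rangle\otimes I)$ is Hermitian, and let $\theta>0$. Then the map $|0\rangle|\psi\rangle\mapsto|0\rangle e^{\mathrm i\theta H}|\psi\rangle$ can be implemented within norm error $\eta'$, on all unit vectors $\psi$, by $O(\theta+\log(1/\eta'))$ controlled uses of $U$ and $U^\dagger$. The number of extra gates per use is linear in the number of ancillas.

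*Proof of Lemma 3.3.* Assume first that all $r_i=1$.

**Exact shifts.** Suppose that every $T_i$ is applied exactly. Conditionally on the measurement outcomes so far, the unread pointers are in a product state. Each is at the sum of $\bar\zeta_j$ over the rounds of its range that have taken place.

Every coordinate of such a sum lies in $[-N,N]$, and $N/\kappa+1<P/2$. By phase estimation, a reading therefore gives each coordinate within $\kappa$ with probability at least $0.8$. By Hoeffding's inequality, the median of $n$ readings fails with probability at most $e^{-0.18n}$.

There are fewer than $2N$ ranges, so all medians succeed with probability at least $1-\eta/2$. Each $S_i$ is a sum over at most $l+1$ ranges. Its error is then at most $(l+1)\sqrt d\,\kappa=\tau$.

**Implementing a shift.** For $\nu\ge1$, let $[y]_\nu$ denote $y$ clipped to $[-\nu,\nu]$. Define the diagonal matrix
$$H(u)=\frac1{N\nu}\sum_c\big[\langle u,\zeta_i(c)\rangle\big]_\nu.$$
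The following unitary has $H$ as its upper-left block and calls $\zeta_i$ twice. Apply Hadamard gates to a register holding $c$. Compute $[\langle u,\zeta_i(c)\rangle]_\nu/\nu$, and rotate an ancilla so that this number is the amplitude of $|0\rangle$. Then undo the computation and the Hadamard gates.

Put $\theta=2\pi\nu/\kappa$. For $u$ uniform on $\mathcal U$, the coordinates are independent, centered and bounded by $1/2$. Since $|\zeta_i(c)|\le1$, Hoeffding's inequality gives
$$\Pr_u\big[|\langle u,\zeta_i(c)\rangle|>\nu\big]\le2e^{-2\nu^2}.$$
Also $|\langle u,\zeta_i(c)\rangle|\le\sqrt d/2$ always. All amplitudes of $\psi_x$ have the same modulus, so Jensen's inequality gives, for every $x$,
$$\big\|(T_i-e^{\mathrm i\theta H})\psi_x\big\|^2\le\Big(\frac{2\pi}\kappa\Big)^2\,\mathbb E_{u,c}\Big|\langle u,\zeta_i(c)\rangle-[\langle u,\zeta_i(c)\rangle]_\nu\Big|^2\le\frac{2\pi^2d}{\kappa^2}\,e^{-2\nu^2}.$$

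There are $N(l+1)n$ shifts in total. Let $\eta'=\eta/(4N(l+1)n)$. Choose $\nu=O(\sqrt{\log(Nd/(\tau\eta))})$ so that the norm above is at most $\eta'$, and simulate $e^{\mathrm i\theta H}$ within $\eta'$.

Now replace the implemented shifts by exact ones, one at a time and starting with the earliest. The shift being replaced always acts on an exact pointer state. So each replacement changes the joint law of the outputs by at most $2\eta'$ in total variation, and all replacements together change it by at most $\eta/2$.

A round makes $O\big((l+1)n(\theta+\log(1/\eta'))\big)=\widetilde O(\sqrt d/\tau)$ calls. It uses $\widetilde O(\mathrm{poly}(d)/\tau)$ other gates.

**General radii.** Let $\omega_i$ be the least number $2^k$, $k\in\mathbb Z$, that is at least $\max_{j\le i}r_j$. Call a maximal run of rounds with the same $\omega_i$ an epoch. In each epoch, run a fresh copy of the procedure on the inputs $\zeta_i/\omega_i$, with parameters $\tau/4$ and $\eta/N$. Output the sum of the rescaled current output and the rescaled final outputs of the earlier epochs.

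With probability at least $1-\eta$, all copies succeed. The scales of the epochs are distinct powers of two, so the error after round $i$ is at most $(\tau/4)\cdot2\omega_i\le\tau\max_{j\le i}r_j$. ∎

### A.2 Analysis of the corrections

Let $W$ be a Brownian motion for a filtration $(\mathcal F_t)$. For a progressively measurable matrix process $A$, $p\ge2$ and $0\le s\le t\le1$, we have
$$\Big\|\sup_{s\le r\le t}\Big|\int_s^rA\,dZ\Big|\Big\|_p\le2p\Big(\int_s^t\|A_r\|_p^2\,dr\Big)^{1/2}. \tag{5}$$
For the Brownian part this holds with constant $\frac p{p-1}\sqrt{p(p-1)/2}\le p$, by Doob's inequality and Da Prato and Zabczyk (1992, Lemma 7.7). For the drift it holds with constant $1$, by the Minkowski and Cauchy–Schwarz inequalities. The constants do not depend on $d$ or $m$, and (5) also holds conditionally on $\mathcal F_{s'}$ for any $s'\le s$.

We also use a truncation bound. Since $|V|^2\mathbf 1_{|V|>R}\le|V|^{4l}/R^{4l-2}$ and $h=2^{-l}$,
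$$\|V\|_{4l}\le R/2\quad\Longrightarrow\quad\|V\mathbf 1_{|V|>R}\|_2\le Rh^2. \tag{6}$$
Write $\|\cdot\|_{p,i}$ for the $L^p$ norm conditional on $\mathcal F_{t_i}$.

**Lemma** (Formal statement of Lemma 3.4). *Identity (3) holds on every path. If $Y_i$ is $\mathcal F_{t_i}$-measurable, then for $s\le t$ in $J_i$ and $p\ge2$,*
$$\|G_t-G_s\|_{p,i}\le5pK^2w_i\sqrt{t-s}, \tag{7}$$
$$\|\bar\zeta_i-\bar\xi_i\|_{2,i}\le Ch^2w_i. \tag{8}$$

*Proof.* **Identity.** For $J=[s,t)$ with midpoint $r$,
$$G_s(Z_r-Z_s)+G_r(Z_t-Z_r)-G_s(Z_t-Z_s)=D(J).$$
Thus halving $J$ adds $D(J)$ to the left Riemann sum. Halving $J_i$ repeatedly down to its cells gives
$$\int_{J_i}G_{\underline t}\,dZ_t=G_{t_i}(Z_{t_{i+1}}-Z_{t_i})+\sum_{J\in\mathcal D_i}D(J).$$
A uniformly random cell lies in $J$ with probability $|J|/h$, so the last sum equals $\bar\xi_i$. Since $G_{t_i}=a(t_i,Y_i)$, this proves (3).

**Regularity.** By (5) and Assumption 2, $\|\widehat X_t-\widehat X_s\|_{p,i}\le2pKw_i\sqrt{t-s}$. In particular $\big\|1+|\widehat X_s|\big\|_{p,i}\le(1+2pK)w_i$. By Assumptions 1 and 2,
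$$|G_t-G_s|\le K|\widehat X_t-\widehat X_s|+K(1+|\widehat X_s|)\sqrt{t-s}.$$
These bounds give (7).

**Clipping.** Apply (5) on $[r,t]$ with the $\mathcal F_r$-measurable integrand $G_r-G_s$. Together with (7), this gives
$$\|D(J)\|_{p,i}\le2p\cdot5pK^2w_i\cdot|J|/2=5p^2K^2w_i|J|.$$
Each cell lies in $l$ intervals of $\mathcal D_i$. Taking $p=4l$, we obtain
$$\|\xi_i(c)\|_{4l,i}\le80K^2l^3hw_i=r_i/2.$$
By (6), $\|\zeta_i(c)-\xi_i(c)\|_{2,i}\le r_ih^2=(\lambda h)h^2w_i$. The factor $\lambda h=160K^2l^32^{-l}$ is at most $C$. Averaging over $c$ proves (8). ∎

### A.3 Analysis of Q-Path

*Proof of Theorem 3.2 and of (4).* The number of evaluations follows from Lemma 3.3, because $\lambda=O(K^2l^3)$ and one value of $\zeta_i$ costs $O(l)$ evaluations.

**An idealized run.** Whenever Q-Sum returns a value that violates (2), replace that value by the exact sum. Apply Lemma 3.3 for each fixed $X_0$ and $W$. It shows that this idealized run agrees with the real one with probability at least $1-\eta$. We analyze the idealized run, in which (2) always holds.

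**Adaptedness.** Up to the end of round $i$, the algorithm queries $W$ only on $[0,t_{i+1}]$. Given $X_0$, $W$ and the earlier measurement outcomes, the law of the outcomes of round $i$ therefore depends on $W$ only through this restriction. We may realize these outcomes as a function of $X_0$, $W|_{[0,t_{i+1}]}$, the earlier outcomes, and an independent uniform variable $U_i$.

Let $\mathcal F_t$ be generated by $X_0$, all the $U_i$, and $W|_{[0,t]}$. Then $W$ is a Brownian motion for $(\mathcal F_t)$, and each $Y_i$ is $\mathcal F_{t_i}$-measurable. So Appendix A.2 applies.

**The defect.** Define
$$\widetilde X_t=X_0+\int_0^tG_{\underline s}\,dZ_s,\qquad R_t=\widehat X_t-\widetilde X_t,\qquad M_i=\Big\|\max_{j\le i}w_j\Big\|_2.$$
We have $R_0=0$, and (3) gives $R_{t_i}=S_i-\sum_{j<i}\bar\xi_j$ for $i\ge1$. Since $\tau r_j=hw_j$, inequality (2) yields
$$|R_{t_i}|\le h\max_{j<i}w_j+\sum_{j<i}|\bar\zeta_j-\bar\xi_j|.$$
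The right side is nondecreasing in $i$. Using (8) and $i\le1/h$, we get
$$\Big\|\max_{j\le i}|R_{t_j}|\Big\|_2\le ChM_{i-1}. \tag{9}$$

**Moments.** By Assumption 2 and (7), $\|G_t\|_2\le CM_j$ for $t\in J_j$. Since $Y_j=\widetilde X_{t_j}+R_{t_j}$, the bounds (5) and (9) give
$$M_i\le2+C\Big(h\sum_{j<i}M_j^2\Big)^{1/2}+ChM_{i-1}\le2+C\Big(h\sum_{j<i}M_j^2\Big)^{1/2}.$$
We have $M_0\le2$. Squaring and applying the discrete Gronwall inequality gives $M_N\le C$.

**The error.** For $t\in J_i$,
$$R_t=R_{t_i}-\int_{t_i}^t(G_{\underline s}-G_{t_i})\,dZ_s. \tag{10}$$
By (5), (7), (9) and $M_N\le C$, it follows that $\|R_t\|_2\le Ch$ for all $t$. Since $s-\underline s\le h^2$, (7) also gives $\|G_s-G_{\underline s}\|_2\le Ch$.

Now $X_t-\widetilde X_t=\int_0^t\big(a(s,X_s)-G_{\underline s}\big)\,dZ_s$, and
$$|a(s,X_s)-G_{\underline s}|\le K|X_s-\widetilde X_s|+K|R_s|+|G_s-G_{\underline s}|.$$
The function $e(t)=\mathbb E\sup_{s\le t}|X_s-\widetilde X_s|^2$ is finite, and (5) gives
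$$e(t)\le C\int_0^te(s)\,ds+Ch^2.$$
Hence $e(1)\le Ch^2$ by Gronwall's inequality. Together with (9), this proves Theorem 3.2.

**Between grid points.** By (10), for $t\in J_i$ we have $|\widehat X_{\underline t}-\widetilde X_t|\le|R_{t_i}|+V_i$, where
$$V_i=\sup_{t\in J_i}\Big|\int_{t_i}^t(G_{\underline s}-G_{t_i})\,dZ_s\Big|+\sup_{t\in J_i}\big|G_{t_i}(Z_t-Z_{\underline t})\big|.$$
Apply (5) and (7) with $p=4l$. The second supremum is a maximum over $N$ cells, which costs a factor $N^{1/p}\le2$. This gives $\|V_i\|_{4l,i}\le C_1l^2hw_i$ for a constant $C_1$ depending only on $K$.

Put $R^{(i)}=2C_1l^2hw_i$. Then
$$\max_iV_i\le\max_iR^{(i)}+\sum_iV_i\mathbf 1_{V_i>R^{(i)}}.$$
By (6), the $L^2$ norm of the right side is at most $2C_1l^2hM_N(1+Nh^2)\le Cl^2h$. With (9) and $e(1)\le Ch^2$, this proves (4). ∎

### A.4 The outer estimator and the main theorem

*Proof of Proposition 2.2.* Clip the output of each $\mathcal A_l$ to $[-R,R]$, where $R=4B^2/\epsilon$. Note that $\eta_0=4^{-L}/R^2$.

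Clipping $\Delta_l$ changes its mean by at most $\mathbb E[\Delta_l^2]/R$. These changes sum to at most $\epsilon/12$. Passing from the clipped $\Delta_l$ to the clipped output of $\mathcal A_l$ changes the mean by at most $2R\eta_0\le\epsilon/(4L)$. The clipped output has second moment at most $B^24^{-l}+R^2\eta_0\le2B^24^{-l}$.

Apply Theorem 2.1 with $n=\lceil6BL2^{-l}/\epsilon\rceil$ and failure probability $\delta/(2L)$. This estimates each mean within $\epsilon/(4L)$. The total error is at most $\epsilon/12+\epsilon/4+\epsilon/4<3\epsilon/4$. Summing the costs over $l$ gives the stated bound. ∎

*Proof of Theorem 3.1.* Let $\Delta_l$ be the output of $\mathcal A_l$ when both runs of Q-Path are idealized. It is within total variation distance $\eta_0/4$ of the real output.

Both runs approximate the same $X_1$, and $\|X_1\|_2\le C$. So Theorem 3.2 gives a constant $B$, depending only on $K$, such that
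$$\|\Delta_l\|_2\le B2^{-l},\qquad\big|\mathbb E f(Y^{(L)})-\mu\big|\le B2^{-L}\le\epsilon/4.$$
The run at level $l$ has the same law in $\mathcal A_l$ and in $\mathcal A_{l+1}$. Hence $\sum_{l\le L}\mathbb E[\Delta_l]=\mathbb Ef(Y^{(L)})-f(0)$.

Proposition 2.2 with $Q=\widetilde O(\sqrt d)$ and $2^L\le8B/\epsilon$ now gives the accuracy and the query bound. Appendix B implements $\mathcal A_l$ with $\widetilde O(\mathrm{poly}(d,m)2^l)$ gates, at an additional total variation error of at most $\eta_0/2$. This gives the gate bound. ∎

## Appendix B: Circuit Implementation

**Rounding.** At all levels, use fixed-point numbers with $v=O(\log(2^Ldm/\eta_0))$ bits on each side of the point. Queries return answers to this precision. In round $i$, let Q-Path read the increments $W_t-W_{t_i}$ rounded to this precision. These are still $\mathcal F_t$-measurable, so the scheme remains adapted. They are also the same functions of $W$ in $\mathcal A_l$ and in $\mathcal A_{l+1}$, so the means still telescope.

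The Euler increment and $\zeta_i(c)$ are built from sums of $O(l)$ terms, each involving a bounded number of matrix products and Lipschitz maps. Rounding therefore changes them by at most $2^{-v}\mathrm{poly}(N,d,m)\,w_i\le h^2w_i$ in the norm $\|\cdot\|_{2,i}$. We round $\zeta_i$ toward zero to preserve $|\zeta_i|\le r_i$. These errors have the size of (8) and enter (9) in the same way, so Theorem 3.2 still holds. Rounding $f$ changes only the constant $B$.

By $M_N\le C$ and Markov's inequality, $v$ can be chosen so that an overflow has probability at most $\eta_0/4$. Rotation angles are computed to $O(v)$ bits, and their errors are absorbed into $\eta'$ in Appendix A.1.

**Evaluating the Brownian path.** In $\mathcal A_l$, divide $[0,1]$ into *blocks* of length $2h$, where $h=2^{-l}$. Every increment read by either run lies within one block and has endpoints in $h^2\mathbb Z$. Lévy's midpoint construction expresses these increments through $2N$ independent standard Gaussian vectors per block. Each increment is a combination of $O(l)$ of these vectors, with bounded coefficients.

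Write each Gaussian coordinate as $\Phi^{-1}(U)$, where $U$ is uniform and $\Phi$ is the normal distribution function. Compute it from the first $v'=O(v)$ bits of $U$. For a suitable $v'$, the following two statements hold together with probability at least $1-\eta_0/4$.

- Every $U$ is at distance at least $1/\mathrm{poly}(Nm/\eta_0)$ from $0$ and $1$. Hence every increment is computed within $2^{-v'}\mathrm{poly}(Nm/\eta_0)$.
- No coordinate of an exact increment is that close to a boundary of the $v$-bit rounding. This follows from a union bound, since each nontrivial coordinate is Gaussian with variance at least $h^2$.

On this event, both runs receive exactly the rounded increments of a true Brownian motion. The noise in one block is now described by a uniformly random function from $\{1,\dots,2N\}$ to $\{0,1\}^{mv'}$.

**Limited independence.** The output law of a quantum algorithm that makes $q$ queries to a uniformly random function is unchanged if the function is replaced by a $2q$-wise independent one (Zhandry, 2012).

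A block is used in only two rounds of the finer run and one round of the coarser run. Its function is therefore queried $q=\widetilde O(\sqrt d)$ times. Replace it by a uniformly random polynomial of degree less than $2q$ over the field with $2^{mv'}$ elements. Do this for one block at a time, with independent polynomials. The output law of $\mathcal A_l$ does not change, and one evaluation now takes $\widetilde O(\mathrm{poly}(d,m))$ gates.

**Gate count.** A round acts on the open pointers, the stored sums that are still needed, the current position and the polynomial of one block. These occupy $\widetilde O(\mathrm{poly}(d,m))$ qubits. The block is determined by the round number, so no random-access memory is needed.

Prepare all random bits with Hadamard gates, and defer all measurements by copying to fresh qubits. Each round then becomes a unitary circuit of size $\widetilde O(\mathrm{poly}(d,m))$. There are fewer than $2^{l+1}$ rounds in $\mathcal A_l$, which gives the claimed size. ∎

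## Appendix C: Lower Bound

The hard instance composes counting with a hard inner problem, as does the black-box lower bound of Blanchet et al. (2025). The inner problem uses limited independence in the manner of Buhrman et al. (2008), and the analysis is by the polynomial method (Beals et al., 2001).

*Proof of Theorem 3.5.* Put $c_0=2\cdot10^{-4}$. Let $k$ be the largest even integer that is at most $\min\{d/4,\ (c_0/(2\epsilon))^2\}$. For small $\epsilon_0$ we have $k\ge8$. Let $M\ge1$ be the largest power of two that is at most $c_0/(2\epsilon\sqrt k)$.

**A code.** There are a subspace $\mathcal C\subset\mathbb F_2^k$ and a vector $z_*$ such that all words of $\mathcal C+z_*$, and all nonzero words of $\mathcal C^\perp$, have weight greater than $k/20$.

To see this, choose $\mathcal C$ uniformly among subspaces of dimension $k/2$, and choose $z_*$ uniformly. There are at most $2^{0.29k}$ words of weight at most $k/20$. Each violates a given one of the two conditions with probability at most $2^{-k/2}$, and $2\cdot2^{-0.21k}<1$.

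By the condition on $\mathcal C^\perp$, any set of at most $k/20$ coordinates of a uniform word from a coset of $\mathcal C$ is uniformly distributed.

**The equation.** The hidden input consists of words $z^j\in\mathcal C+s_jz_*$ for $j=1,\dots,M$, where $s_j\in\{0,1\}$. Write the state as $(x,y)\in\mathbb R^{d-2k}\times\mathbb R^{2k}$, and let $e_{i,0},e_{i,1}$, for $1\le i\le k$, be the standard basis of $\mathbb R^{2k}$.

Since $2^{d-2k}\ge1/\epsilon\ge M$, a volume argument gives points $x_1,\dots,x_M$ in the unit ball at mutual distance at least $1/2$. Let $X_0=(x_J,0)$ with $J$ uniform. Define
$$\chi_j(x)=\max\{0,\,1-4|x-x_j|\},\qquad\psi(t)=\mathrm{dist}(t,\mathbb Z/k)^{1/2}.$$
Take $b=0$, and for $t\in[(i-1)/k,\,i/k]$ set
$$\sigma(t,(x,y))=\psi(t)\sum_{j=1}^M\chi_j(x)\,\big(0,\ e_{i,z^j_i}\big).$$

At most one $\chi_j$ is nonzero at any point. So $|\sigma|\le1$, and $\sigma$ is Lipschitz in the state with constant at most $4/\sqrt{2k}\le1$. For $s,t$ in the same time interval, $|\psi(t)-\psi(s)|\le|t-s|^{1/2}$. For $s,t$ in different intervals, the two values of $\sigma$ are orthogonal and $\psi(s)^2+\psi(t)^2\le|t-s|$. Thus Assumptions 1 and 2 hold with $K=1$.

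The solution is
$$X_1=\Big(x_J,\ \sum_ig_i\,e_{i,z^J_i}\Big),\qquad g_i=\int_{(i-1)/k}^{i/k}\psi\,dW.$$
The $g_i$ are independent centered Gaussians with variance $1/(4k^2)$.

**The payoff.** For $s\in\{0,1\}$, let $E_s$ be the union of the subspaces $\mathrm{span}\{e_{i,z_i}:1\le i\le k\}$ over $z\in\mathcal C+sz_*$. The function
$$f(x,y)=\tfrac12\big(\mathrm{dist}(y,E_1)-\mathrm{dist}(y,E_0)\big)$$
is $1$-Lipschitz and does not depend on the hidden input.

The second component of $X_1$ lies in $E_{s_J}$. Its squared distance to the other set is $\min_{z\in\mathcal C+z_*}\sum_{i:z_i=1}g_i^2$. Therefore
$$\mu=\frac\rho M\sum_{j=1}^M(-1)^{s_j},\qquad\text{where }\ \rho=\frac12\,\mathbb E\min_{z\in\mathcal C+z_*}\Big(\sum_{i:z_i=1}g_i^2\Big)^{1/2}.$$

We have $\Pr[|g_i|\le1/(200k)]\le1/100$. By Markov's inequality, with probability at least $0.6$ there are at most $k/40$ such indices. On this event, every $z\in\mathcal C+z_*$ has at least $k/40$ other indices in its support. Hence
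$$\rho\ge0.3\,\frac{\sqrt{k/40}}{200k}\ge\frac{c_0}{\sqrt k}.$$
The possible values of $\mu$ are thus spaced $2\rho/M\ge4\epsilon$ apart. An estimate within $\epsilon$ determines $\sum_js_j$, and hence its parity.

**The degree argument.** Consider an algorithm that makes $q$ queries and finds this parity with probability at least $2/3$. Each value of $\sigma$ depends on at most one bit $z^j_i$, and neither $f$ nor the sampler depends on the hidden input. So the probability of answering "odd" is a multilinear polynomial of degree at most $2q$ in these bits.

Average this polynomial over independent uniform words $z^j\in\mathcal C+s_jz_*$. The average of a monomial factors over $j$. A factor with at most $k/20$ variables does not depend on $s_j$, and any other factor is an affine function of $s_j$. The result is a polynomial $\pi(s_1,\dots,s_M)$ of degree at most $40q/k$.

This polynomial is at least $2/3$ on inputs of odd parity and at most $1/3$ on the others. So $\sum_s(-1)^{s_1+\dots+s_M}\pi(s)\ne0$, which forces $\deg\pi\ge M$. We conclude that
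$$q\ \ge\ \frac{kM}{40}\ \ge\ \frac{c_0\sqrt k}{160\,\epsilon}\ =\ \Omega\big(\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\}\big).$$
∎
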